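\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rem}{\begin{remark}\rm}{\end{remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Derivation of the Capacity Regions of Three Continuous-Time Multi-User Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle \pagestyle{plain}

\begin{abstract}
Liu and Han determined the capacity regions, under average power constraints and with no bandwidth limit, of three continuous-time white Gaussian channels carrying independent messages: the multiple access channel with or without feedback, and the interference and broadcast channels without feedback. We give a short proof of these results for any number of users. One explicit orthogonal code gives achievability for all three channels, and one likelihood ratio computation gives the multiple access and interference converses. For the broadcast converse we replace each receiver by a number of independent copies of one weak channel and apply the chain rule. The proof needs no random coding, filtering formula, I-MMSE relation or entropy power inequality. Apart from basic facts about mutual information, it relies only on Girsanov's formula.
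\end{abstract}

\section{Introduction} \label{intro}

The white Gaussian channel without a bandwidth limit is one of the oldest models in information theory. With a standard Brownian motion $B$ as the noise, it reads
\begin{equation} \label{p2p}
Y(t)=\int_0^t X(s)\,ds+B(t), \quad 0 \leq t \leq T,
\end{equation}
and under an average power limit $P$ its capacity is $P/2$ nats per unit time. This value is the wideband limit of Shannon's formula~\cite{sh48}. It is attained by orthogonal signals~\cite[Chapter 8]{ga68}, and Kadota, Zakai and Ziv~\cite{ka71} showed that feedback does not raise it.

Liu and Han~\cite{lh14} found the capacity regions of three multi-user versions of (\ref{p2p}): the multiple access channel (MAC) with or without feedback, and the interference channel (IC) and broadcast channel (BC) without feedback. Their proofs draw on a good deal of theory. Achievability is shown with random Ornstein--Uhlenbeck codebooks and joint typicality decoding. This requires the limiting information rate of such inputs and an information stability theorem, both from~\cite{ih93}, as well as ergodicity and expurgation. The converses rest on the formula for mutual information in terms of the causal filtering error~\cite{du70, ka71}. The BC converse also uses the continuous-time I-MMSE relation~\cite{gu05}, as it does in the authors' later treatment~\cite{lh17}.

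We prove the same three theorems, under the same hypotheses, without these tools. We assume only Girsanov's formula, stated in Section~\ref{lemmas}, and the basic properties of mutual information: the chain rule, data processing, Fano's inequality and the nonnegativity of relative entropy. The arguments, and the earlier work on which they draw, are as follows.

{\bf Gaussian MACs.} In discrete time, feedback enlarges the capacity region of the Gaussian MAC~\cite{oz84}. Without a bandwidth limit it does not, and each sender attains its single-user capacity. For achievability we give every message of every sender its own sine wave. This is classical orthogonal signaling; see~\cite{ve90, ca04} for the optimality of orthogonal access in the low-power limit. For the converse we compare the law of the output with the law it would have if one sender were silent. Comparison with the zero input is the standard device in the theory of capacity per unit cost~\cite{ve90}, and it is used with feedback in~\cite{po11}.

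Section~\ref{MAC} carries this out for $m$ senders, with or without feedback. \hfill $\blacksquare$

{\bf Gaussian ICs.} With the same code, interfering signals do not enter a receiver's test statistics at all. The converse is the one for the MAC, applied at each receiver.

Section~\ref{IC} treats $m$ pairs with arbitrary real gains and no feedback. \hfill $\blacksquare$

{\bf Gaussian BCs.} It has long been known that time sharing is optimal for the Gaussian BC in the wideband limit~\cite{mc87, la03}. The converse is the delicate part. The proofs we know use either the entropy power inequality (\cite{be74}; see~\cite[Section V-B]{ta17} for a low-power version) or the I-MMSE relation~\cite{gu11, lh14}. Our main simplification is to note that a receiver with signal-to-noise ratio (SNR) at most $k\delta$ can be simulated from $k$ independent copies of a channel with SNR $\delta$. If these copies are viewed as packets, the converse becomes a noisy form of the lower bound for priority encoding transmission~\cite{al96} and for symmetrical multilevel diversity coding~\cite{ro97}. That bound follows from the chain rule. Both ingredients are old, but we know of no earlier proof of this converse that combines them.

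Section~\ref{BC} treats $m$ receivers with positive SNRs and no feedback. \hfill $\blacksquare$

Section~\ref{Repeated} deduces the corresponding results of~\cite{lh14} for repeated channels. The sampling theorems of that paper play no role in its capacity results, and we do not discuss them.

\section{Two Lemmas for Infinite Bandwidth Gaussian Channels} \label{lemmas}

Logarithms are natural, and all signals live on $[0,T]$. In each of our channels there are messages $M_1, \ldots, M_m$, independent of one another and of the noise, and $M_i$ is uniform on
$$
\mathcal{M}_i=\{1, \ldots, \lceil e^{TR_i} \rceil\}, \quad R_i \geq 0.
$$
Each message has an intended receiver, which decodes it by a measurable function of its output path. We write $P_e^{(T)}$ for the probability that at least one message is decoded incorrectly. A tuple $(R_1, \ldots, R_m)$ is {\bf achievable} if there are codes with these rates that obey the power constraints and have $P_e^{(T)} \to 0$ as $T \to \infty$. The {\bf capacity region} is the closure of the set of achievable tuples.

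Let $Y$ be the output path at the receiver of $M_i$, and let $U$ be any collection of the other messages. Since $U$ is independent of $M_i$, Fano's inequality gives
\begin{equation} \label{fano}
I(M_i; Y|U) \geq H(M_i)-H(M_i|Y) \geq (1-P_e^{(T)})\,TR_i-\log 2.
\end{equation}

The first lemma gives all of our achievability results. Assign to the pairs $(i,w)$, with $1 \leq i \leq m$ and $w \in \mathcal{M}_i$, distinct functions $\varphi_{i,w}$ from the orthonormal system $\{\sqrt{2/T}\sin(n\pi s/T): n \geq 1\}$ in $L^2[0,T]$.

\begin{lem} \label{orthogonal}
Fix $i$ and $c \in \mathbb{R}$ with $R_i < c^2/2$. Suppose that
$$
Y(t)=\int_0^t \big(c\sqrt{T}\,\varphi_{i,w}(s)+h(s)\big)\,ds+B(t),
$$
where $w \in \mathcal{M}_i$ and $h$ is a linear combination of the $\varphi_{j,v}$ with $j \neq i$. Then $w$ can be decoded from $Y$, without knowledge of $h$, with an error probability that tends to $0$ as $T \to \infty$, uniformly in $w$ and $h$.
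\end{lem}

\begin{proof}
Replacing $Y$ by $-Y$ if necessary, assume $c>0$, and fix $\theta$ with $\sqrt{2R_i}<\theta<c$. For $v \in \mathcal{M}_i$, the statistic $\xi_v=\int_0^T \varphi_{i,v}\,dY$ is normal with variance $1$. Its mean is $c\sqrt{T}$ if $v=w$, and $0$ otherwise. Output the first $v$ with $\xi_v>\theta\sqrt{T}$, or $1$ if there is none. An error requires that $\xi_w \leq \theta\sqrt{T}$, or that one of the at most $e^{TR_i}$ other statistics exceeds $\theta\sqrt{T}$. A standard normal variable exceeds $a \geq 0$ with probability at most $e^{-a^2/2}$, so the error probability is at most
\[
e^{-(c-\theta)^2T/2}+e^{(R_i-\theta^2/2)T} \to 0. \qedhere
\]
\end{proof}

The second lemma is used in all of our converses. By a {\it drift} we mean a progressively measurable function $b(s,y)$ of a time $s \in [0,T]$ and a path $y \in C[0,T]$ such that $\sup_y \int_0^T b^2(s,y)\,ds<\infty$. In particular, $b(s,y)$ depends on $y$ only up to time $s$. Girsanov's formula (see~\cite[Theorems 6.1 and 7.7]{li01}) states that for every drift $b$,
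$$
L_b(y)=\exp\left(\int_0^T b(s,y)\,dy(s)-\frac{1}{2}\int_0^T b^2(s,y)\,ds\right)
$$
is a positive probability density with respect to Wiener measure, and that every solution of $Y(t)=\int_0^t b(s,Y)\,ds+B(t)$ has density $L_b$. The law of such a $Y$ is equivalent to Wiener measure, so It\^o integrals on path space may be evaluated at $y=Y$.

\begin{lem} \label{energy}
Let $W$ take finitely many values, and let $z$ and $x_w$ (one for each value $w$) be drifts. Suppose that, given $W=w$, the process $Y$ solves
$$
Y(t)=\int_0^t \big(x_w(s,Y)+z(s,Y)\big)\,ds+B(t).
$$
Then $I(W;Y) \leq \frac{1}{2}\,\E\int_0^T x_W^2(s,Y)\,ds$.
\end{lem}

\begin{proof}
Let $p_w=L_{x_w+z}$ and $q=L_z$, and let $p=\sum_w \Pr(W=w)\,p_w$ be the density of $Y$. The relative entropy $\E\log(p(Y)/q(Y))$ is nonnegative, so
$$
I(W;Y)=\E\log\frac{p_W(Y)}{p(Y)} \leq \E\log\frac{p_W(Y)}{q(Y)}.
$$
Given $W=w$, substituting $dY=(x_w+z)\,ds+dB$ yields
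\begin{equation} \label{ratio}
\log\frac{p_w(Y)}{q(Y)}=\int_0^T x_w\,dY-\frac{1}{2}\int_0^T (x_w^2+2x_wz)\,ds=\int_0^T x_w\,dB+\frac{1}{2}\int_0^T x_w^2\,ds.
\end{equation}
The integral against $B$ has mean zero because $\int_0^T x_w^2\,ds$ is bounded.
\end{proof}

For $z=0$ this is the bound of~\cite{ka71}, obtained here without computing the mutual information itself.

\section{Gaussian MACs} \label{MAC}

The MAC with $m$ senders is given by
\begin{equation} \label{Equation-MAC}
Y(t)=\sum_{j=1}^m \int_0^t X_j(s,M_j,Y)\,ds+B(t),
\end{equation}
and its single receiver decodes all the messages. For each message $w$, the input $X_j(s,w,y)$ is progressively measurable in $(s,y)$ and continuous in $s$. Without feedback it does not depend on $y$. As in~\cite{lh14}, we consider only encoders for which (\ref{Equation-MAC}) has a unique solution for each tuple of messages. The power constraints, with $P_j>0$, are
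\begin{equation} \label{Power-MAC}
\int_0^T X_j^2(s,M_j,Y)\,ds \leq P_jT \quad \mbox{almost surely}, \quad j=1, \ldots, m.
\end{equation}

\begin{thm}[{\cite[Theorem 3.1]{lh14}}] \label{Theorem-MAC}
With or without feedback, the MAC (\ref{Equation-MAC}) under the constraints (\ref{Power-MAC}) has capacity region
$$
\{(R_1, \ldots, R_m) \in \mathbb{R}_+^m: R_i \leq P_i/2 \mbox{ for all } i\}.
$$
\end{thm}

\begin{proof}
{\bf The converse part.} Allow feedback. Multiply each $X_j(s,w,y)$ by the indicator of $\int_0^s X_j^2(r,w,y)\,dr \leq P_jT$. By (\ref{Power-MAC}), the same $Y$ still solves (\ref{Equation-MAC}). The inputs now obey their energy bounds on every path, so they are drifts.

Fix $i$ and let $U=(M_j)_{j \neq i}$. Conditionally on $U$, apply Lemma~\ref{energy} with $W=M_i$, $x_w=X_i(\cdot,w,\cdot)$ and $z=\sum_{j \neq i} X_j(\cdot,M_j,\cdot)$. Together with (\ref{fano}), this gives
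$$
(1-P_e^{(T)})\,TR_i-\log 2 \leq I(M_i;Y|U) \leq P_iT/2.
$$
Dividing by $T$ and letting $T \to \infty$, we obtain $R_i \leq P_i/2$ for every achievable tuple.

{\bf The achievability part.} Suppose that $R_i<P_i/2$ for all $i$. Sender $i$ ignores any feedback and transmits $X_i=\sqrt{P_iT}\,\varphi_{i,M_i}$, which has energy exactly $P_iT$. By Lemma~\ref{orthogonal} with $c=\sqrt{P_i}$, each of the $m$ messages is decoded with vanishing error probability. Hence $P_e^{(T)} \to 0$, and taking the closure completes the proof.
\end{proof}

\begin{rem}
The identity (\ref{ratio}) also gives the converse without mutual information, and in the strong form. Fix $U$ and $\eps>0$. Given $M_i=w$, Chebyshev's inequality shows that $p_w(Y) \leq e^{(P_i/2+\eps)T}q(Y)$ except with probability at most $P_i/(\eps^2T)$. The decoding sets for the different values of $M_i$ are disjoint, so their probabilities under $q$ sum to at most $1$. Averaging over $w$ and $U$ gives
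$$
1-P_e^{(T)} \leq \frac{P_i}{\eps^2T}+e^{(P_i/2+\eps-R_i)T}.
$$
Thus $P_e^{(T)} \to 1$ whenever some $R_i$ exceeds $P_i/2$.
\end{rem}

\section{Gaussian ICs} \label{IC}

The IC with $m$ pairs and no feedback is given by
\begin{equation} \label{Equation-IC}
Y_i(t)=\sum_{j=1}^m a_{ij}\int_0^t X_j(s,M_j)\,ds+B_i(t), \quad i=1, \ldots, m,
\end{equation}
where receiver $i$ decodes $M_i$ from $Y_i$. The gains $a_{ij}$ are real, and the standard Brownian motions $B_i$ may be correlated. Each codeword $X_j(\cdot,w)$ is continuous and satisfies $\int_0^T X_j^2(s,w)\,ds \leq P_jT$, where $P_j>0$.

\begin{thm}[{\cite[Theorem 4.1]{lh14}}] \label{Theorem-IC}
Without feedback and under these constraints, the IC (\ref{Equation-IC}) has capacity region
$$
\{(R_1, \ldots, R_m) \in \mathbb{R}_+^m: R_i \leq a_{ii}^2P_i/2 \mbox{ for all } i\}.
$$
\end{thm}

\begin{proof}
{\bf The converse part.} Condition on $U=(M_j)_{j \neq i}$, and apply Lemma~\ref{energy} to $Y_i$ with $W=M_i$, $x_w=a_{ii}X_i(\cdot,w)$ and $z=\sum_{j \neq i} a_{ij}X_j(\cdot,M_j)$. This gives $I(M_i;Y_i|U) \leq a_{ii}^2P_iT/2$, and (\ref{fano}) yields $R_i \leq a_{ii}^2P_i/2$.

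{\bf The achievability part.} Let $X_i=\sqrt{P_iT}\,\varphi_{i,M_i}$ again. If $R_i<a_{ii}^2P_i/2$, receiver $i$ decodes with vanishing error probability by Lemma~\ref{orthogonal} with $c=a_{ii}\sqrt{P_i}$. If $R_i=0$, it has nothing to decode. A union bound over the receivers, which is valid for any correlation of the noises, gives $P_e^{(T)} \to 0$. Now take the closure.
\end{proof}

\section{Gaussian BCs} \label{BC}

Write $M=(M_1, \ldots, M_m)$. The BC with $m$ receivers and no feedback is given by
\begin{equation} \label{Equation-BC}
Y_i(t)=\sqrt{snr_i}\int_0^t X(s,M)\,ds+B_i(t), \quad i=1, \ldots, m,
\end{equation}
where receiver $i$ decodes $M_i$ from $Y_i$. Here $snr_i>0$, and the standard Brownian motions $B_i$ may be correlated. Each codeword $X(\cdot,w)$ is continuous and satisfies $\int_0^T X^2(s,w)\,ds \leq PT$, where $P>0$.

\begin{thm}[{\cite[Theorem 5.1]{lh14}}] \label{Theorem-BC}
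Without feedback and under this constraint, the BC (\ref{Equation-BC}) has capacity region
$$
\left\{(R_1, \ldots, R_m) \in \mathbb{R}_+^m: \sum_{i=1}^m \frac{R_i}{snr_i} \leq \frac{P}{2}\right\}.
$$
\end{thm}

The converse needs one more lemma, which has nothing to do with Gaussian noise. We write $M_{>i}=(M_{i+1}, \ldots, M_m)$ and $V_a^b=(V_a, \ldots, V_b)$, which is empty if $a>b$.

\begin{lem} \label{packets}
Let $V_1, V_2, \ldots$ be random elements of $C[0,T]$ that are conditionally i.i.d.\ given $M$. For any integers $k_1 \geq \cdots \geq k_m \geq 1$,
$$
\sum_{i=1}^m \frac{1}{k_i}\,I(M_i;V_1^{k_i}|M_{>i}) \leq I(M;V_1).
$$
\end{lem}

\begin{proof}
For any function $U$ of $M$ and any $k \geq 1$,
\begin{align*}
I(M;V_{k+1}|V_1^k,U) &\leq I(M,V_1;V_{k+1}|V_2^k,U) \\
&= I(M;V_{k+1}|V_2^k,U)=I(M;V_k|V_1^{k-1},U).
\end{align*}
The first step is the chain rule, and the second uses the conditional independence of the $V_j$ given $M$. The third holds because $(M,V_2^{k+1})$ and $(M,V_1^k)$ have the same law. Hence, for $0 \leq i \leq m$,
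$$
f_i(k):=\frac{1}{k}\,I(M;V_1^k|M_{>i})=\frac{1}{k}\sum_{j=1}^k I(M;V_j|V_1^{j-1},M_{>i})
$$
is the running average of a nonincreasing sequence, so it is nonincreasing in $k$. Note that $f_0=0$, and put $k_0=k_1$. By the chain rule and $k_i \leq k_{i-1}$,
$$
\frac{1}{k_i}\,I(M_i;V_1^{k_i}|M_{>i})=f_i(k_i)-f_{i-1}(k_i) \leq f_i(k_i)-f_{i-1}(k_{i-1}).
$$
The sum of the right-hand sides telescopes to $f_m(k_m) \leq f_m(1)=I(M;V_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theorem-BC}]
{\bf The converse part.} Number the receivers so that $snr_1 \geq \cdots \geq snr_m$. Fix $\delta>0$ and put $k_i=\lceil snr_i/\delta \rceil$. Given a code, let
$$
V_j(t)=\sqrt{\delta}\int_0^t X(s,M)\,ds+\tilde{B}_j(t), \quad j \geq 1,
$$
where $\tilde{B}_0, \tilde{B}_1, \ldots$ are standard Brownian motions, independent of one another and of $M$. With $\rho_i=snr_i/(k_i\delta) \in (0,1]$, the process
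$$
\sqrt{\rho_i/k_i}\,(V_1+\cdots+V_{k_i})+\sqrt{1-\rho_i}\,\tilde{B}_0
$$
equals $\sqrt{snr_i}\int_0^t X(s,M)\,ds$ plus a standard Brownian motion independent of $M$. It therefore has the same joint law with $M$ as $Y_i$ does, and data processing gives
$$
I(M_i;Y_i|M_{>i}) \leq I(M_i;V_1^{k_i}|M_{>i}).
$$
Combining this with (\ref{fano}), Lemma~\ref{packets}, and Lemma~\ref{energy} for $W=M$ and $z=0$, we obtain
$$
\sum_{i=1}^m \frac{(1-P_e^{(T)})\,TR_i-\log 2}{k_i} \leq \sum_{i=1}^m \frac{I(M_i;V_1^{k_i}|M_{>i})}{k_i} \leq I(M;V_1) \leq \frac{\delta PT}{2}.
$$
Divide by $\delta T$ and let $T \to \infty$. Every achievable tuple thus satisfies $\sum_i R_i/(k_i\delta) \leq P/2$. Finally, let $\delta \to 0$, so that $k_i\delta \to snr_i$.

{\bf The achievability part.} If $\sum_i R_i/snr_i<P/2$, choose $P_i>2R_i/snr_i$ with $\sum_i P_i=P$, and transmit
$$
X=\sum_{i=1}^m \sqrt{P_iT}\,\varphi_{i,M_i}.
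$$
By orthonormality, its energy is exactly $PT$. Receiver $i$ decodes with vanishing error probability by Lemma~\ref{orthogonal} with $c=\sqrt{snr_iP_i}$. A union bound gives $P_e^{(T)} \to 0$, and taking the closure completes the proof.
\end{proof}

\begin{rem}
The first display in the proof of Lemma~\ref{packets} is the familiar concavity of mutual information in the number of conditionally i.i.d.\ observations; see, for example, the proof of~\cite[Proposition 4.1]{ki23}. It is a form of Han's inequality~\cite{ha78}, and the telescoping is the argument used for the sum rate in multilevel diversity coding~\cite{ro97}. The additivity of SNR over independent copies is also standard, and it underlies the incremental channel of~\cite{gu05}. Together these facts take the place of~\cite[Lemma 5.2]{lh14}, which shows that mutual information divided by SNR is nonincreasing by comparing filtering and smoothing errors.
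\end{rem}

\section{Coding Theorems for Repeated Channels} \label{Repeated}

In the repeated versions of these channels~\cite[Section 6]{lh14}, a block length $T_0>0$ is fixed and a code occupies $N$ blocks. Message $M_i$ takes $\lceil e^{NR_i} \rceil$ values, the power constraints are imposed on $[0,NT_0]$, and $N$ tends to infinity. On each block, every input must come from a finite set of waveforms. This set is part of the code, and its size may depend on $N$.

\begin{thm} \label{Theorem-Repeated}
With this definition, the capacity regions of the repeated MAC (with or without feedback) and of the repeated IC and BC (without feedback) are those of Theorems~\ref{Theorem-MAC}, \ref{Theorem-IC} and~\ref{Theorem-BC}, multiplied by $T_0$.
\end{thm}

\begin{proof}
A repeated code is an ordinary code with $T=NT_0$ and rates $R_i/T_0$, so the converses apply. In the other direction, each code constructed above has finitely many codewords, and hence finitely many restrictions to blocks. For $T=NT_0$ it is therefore a repeated code.
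\end{proof}

\section{Conclusions and Future Work}

The three capacity regions follow from a tail bound for orthogonal signals, a comparison with a silent sender, and the chain rule. Feedback costs nothing extra in the MAC converse, because the receiver's output determines the inputs of the other senders once their messages are known. For the IC and BC, the absence of feedback is a real restriction: feedback can enlarge the capacity regions of some such channels~\cite{lh17}.

Our BC converse assumes that the error probability tends to zero. It would be interesting to obtain the strong converse by an equally short argument. Since Lemma~\ref{packets} does not use the noise distribution, it may also be useful for other broadcast channels whose receivers can be simulated from independent copies of one weak channel.

\end{document}
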